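\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{oss}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tH}{\tau_{\mathrm{HP}}}

\begin{document}

\title{\bf A history-based restart procedure for combinatorial optimization and its optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A restart procedure either adds independent replications of a meta-heuristic algorithm or extends existing ones, on the basis of their best-so-far values. We ask how much computation is needed, when neither the law of these values nor the optimum is known, to be as reliable as the best procedure that knows both. We propose a procedure without parameters, which delays a replication according to the number of earlier ones with the same history. After $n$ iterations, its failure probability is at most that of any procedure after $n$ steps. For every law and every $n$, no procedure with this guarantee has a smaller expected cost. We then show that the worst case is governed by the number $d$ of suboptimal fitness values. If knowledge of the law allows one to find the optimum in expected time $L$, the best expected time that can be guaranteed without it is of order $L^{2-2^{1-d}}$, with absolute constants, for all $d\ge2$. The exponents $3/2,\,7/4,\,15/8,\dots$ thus follow the classical order $L\log L$ of the case $d=1$, and the cost becomes quadratic with about $\log_2\log_2L$ values.
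\end{abstract}

\section{Introduction}

In a combinatorial optimization problem (COP), one looks for the minimum of a fitness function on a finite set. When exact methods are too expensive, one turns to a randomized meta-heuristic algorithm (MHA). Such an algorithm may stay away from the optimum for a very long time, and it usually cannot recognize the optimum once it is there. A natural measure of its quality is therefore the \emph{failure probability}, that is, the probability that the optimum has not been visited after a given amount of computation. The \emph{restart} approach tries to lower this probability by dividing the computation among independent replications of the MHA.

The restart is well understood when the lengths of the replications do not depend on the fitness values observed. Let $\ell_0$ be the smallest expected time to the optimum for such a schedule. Luby, Sinclair and Zuckerman \cite{LSZ} give one schedule whose expected time is $O(\ell_0\log\ell_0)$ for every algorithm, and they show that this order cannot be improved in general. Finer bounds are proved in \cite{Scaman}, and other schedules of optimal order are given in \cite{AH}. Procedures that observe the replications can be much faster. They are studied in \cite{Kautz} and \cite{Streeter} for a known law of the observations. In \cite{Streeter}, it is proved that the expected time is minimized by repeating a single stopping rule. The experiments there also show that several methods which do not know the law remain far from this minimum. Guarantees for methods of the latter kind concern other benchmarks. In \cite{GK}, a multi-start strategy matches, at a quadratic cost, a local search started in the attraction region of the optimum. In \cite{JT}, successive halving identifies the best of several converging sequences, at a cost depending on their speed of convergence.

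Our starting point is the work of Palmigiani and Sebastiani \cite{PS}. They describe the replications by an infinite matrix $\mathbf Y$, whose entry $Y_i(t)$ is the best fitness value seen by replication $i$ in its first $t$ steps. Their restart procedure (RP) computes nested rectangles of $\mathbf Y$. To choose between more rows and more columns, it uses the best value found so far in place of the unknown optimum. All replications are extended together, including those whose best-so-far curves have been identical up to that time. Since the rows are monotone and take finitely many values, there may be many such repetitions. This suggests a question. \emph{Which part of $\mathbf Y$ must be computed in order to be as reliable as a procedure that knows the law of the rows, and how does its size depend on the number of fitness values?}

To state the answer, let $\tau_\pi$ be the total number of MHA steps after which a procedure $\pi$ first visits the optimum. We set
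\begin{equation}\label{bench}
\varphi(n)=\inf_\pi\PP(\tau_\pi>n),\qquad \ell=\inf_\pi\EE[\tau_\pi].
\end{equation}
The infima are taken for a fixed law of the rows. Hence the competing procedures may be designed for that law and, in the case of $\varphi(n)$, for the budget $n$. They may also suspend and resume replications according to all the values observed.

Here we introduce a \emph{history procedure} (HP), which only tests best-so-far values for equality. After $n$ iterations, its failure probability is at most $\varphi(n)$. Among the procedures that give this guarantee for all laws, it has exactly the smallest expected cost on each single law (Theorem \ref{exact}). We then consider the laws with at most $d$ suboptimal fitness values and with $\ell\le L$. For all $d\ge2$ and $L\ge2$, Theorems \ref{upper} and \ref{lower} give
\begin{equation}\label{main}
\frac1{352}\,L^{2-2^{1-d}}\ \le\ \inf_\pi\ \sup_{\text{laws}}\ \EE[\tau_\pi]\ \le\ 12\,L^{2-2^{1-d}}.
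\end{equation}
The upper bound is attained by the HP, which knows neither $d$ nor $L$. By contrast, the RP and all schedules that ignore the fitness values need a time of order at least $L^2$ already for $d=2$ (Section \ref{num}). For $d=1$, nothing can be observed before the optimum is found, and we are in the setting of \cite{LSZ}. We are not aware of earlier work on the dependence on $d$, or of an earlier procedure that is optimal for each law in the above sense.

\section{The procedure}

The rows of $\mathbf Y$ are independent copies of a non-increasing sequence $Y(1),Y(2),\dots$, whose distribution we call the \emph{law}. At each step, a \emph{procedure} computes the first entry of a new row or the next entry of a row already started. Its choice may depend on the entries computed so far and on private random numbers. As in \cite{PS}, the total number of entries computed is called \emph{pseudo-time}. It is the only cost that we count.

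The \emph{history} of the entry $(i,t)$ is the word
$$h_i(t)=(Y_i(1),\dots,Y_i(t-1)),$$
which is empty for $t=1$. The \emph{rank} and the \emph{index} of the entry are
\begin{equation}\label{index}
R_i(t)=\#\{j\le i:\ h_j(t)=h_i(t)\},\qquad C_i(t)=\sum_{s=1}^tR_i(s).
\end{equation}
For example,
$$
\mathbf Y=\begin{pmatrix}5&5&5&5\\5&4&4&4\\5&5&4&4\end{pmatrix},\qquad
R=\begin{pmatrix}1&1&1&1\\2&2&1&1\\3&3&2&1\end{pmatrix},\qquad
C=\begin{pmatrix}1&2&3&4\\2&4&5&6\\3&6&8&9\end{pmatrix}.
$$
The HP replaces the rectangles of the RP by the nested sets
$$A_k=\{(i,t):\ C_i(t)\le k\},\qquad k=0,1,2,\dots$$
At iteration $k$, it computes the entries of $A_k\setminus A_{k-1}$ in the order of their rows. The index is strictly increasing along a row, and $C_i(1)=i$. Therefore, iteration $k$ starts replication $k$ and extends some of the previous ones by one step. A replication that is the $\rho$-th one with its present history waits $\rho$ iterations for its next step. If no differences between the rows are observed, then $C_i(t)=it$, and the HP reduces to the \emph{wide search} of \cite{AH}.

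Definition (\ref{index}) refers to the whole matrix, but the HP only needs entries that it has already computed. Indeed, let $(i,t)\in A_{k-1}$, and let a row $j\le i$ agree with row $i$ up to time $t$. Then $R_j(s)\le R_i(s)$ for $s\le t$, so that $(j,t)\in A_{k-1}$. Hence all the rows counted by $R_i(t+1)$ are already known up to time $t$. In the following pseudo code, $t_i$ is the current length of replication $i$ and $c_i=C_i(t_i)$.

\medskip
\noindent\textbf{for} iteration $k=1,2,\dots$ \textbf{do}\\
\hspace*{1em}$t_k=0$; $c_k=0$;\\
\hspace*{1em}\textbf{for} replication $i=1,\dots,k$ \textbf{do}\\
\hspace*{2em}$\rho=\#\{j\le i:\ t_j\ge t_i\text{ and }Y_j(s)=Y_i(s)\text{ for all }s\le t_i\}$;\\
\hspace*{2em}\textbf{if} $c_i+\rho=k$ \textbf{then}\\
\hspace*{3em}perform one step of replication $i$;\\
\hspace*{3em}$t_i=t_i+1$; $c_i=k$; store $Y_i(t_i)$;\\
\hspace*{2em}\textbf{end if}\\
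\hspace*{1em}\textbf{end for}\\
\textbf{end for}

\section{HP optimality}

Let $f_*$ be the optimal fitness value. We only require of a law that
\begin{enumerate}
\item its values belong to a finite set $v_1>\dots>v_d>f_*$ of real numbers,
\item the value $f_*$ is reached with positive probability.
\end{enumerate}
No Markov property is assumed. By point 2, some periodic restart has a finite expected time, so that $\ell<\infty$. We write
$$\gamma=2^{1-d},\qquad \tilde Y_n=\min_{(i,t)\in A_n}Y_i(t).$$
A word is \emph{possible} if a row begins with it with positive probability. For a word $h=(y_1,\dots,y_{t-1})$ and $1\le s\le t$, we put $h^s=(y_1,\dots,y_{s-1})$.

The first lemma uses a classical device, in which the random transitions are stored in stacks attached to the states (see e.g.\ \cite{DF}).

\begin{lemma}\label{dom}
For every law and every procedure $\pi$, there is a coupling of $\pi$ and the HP such that, for all $n$, every value seen by $\pi$ in its first $n$ steps is the value of an entry of $A_n$.
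\end{lemma}

\begin{proof}
To each possible word $h$ we attach a stack $\xi_{h,1},\xi_{h,2},\dots$ All these variables are independent, and $\xi_{h,a}$ has the conditional distribution of the next value of a row that begins with $h$. A procedure can be executed by reading $\xi_{h,a}$ when it computes, for the $a$-th time, an entry with history $h$. Each step reads an unused variable, chosen on the basis of the past. Hence the execution has the correct distribution. We execute $\pi$ in this way.

From the same stacks, we fill a matrix row after row by the rule
$$Y_i(t)=\xi_{h_i(t),R_i(t)}.$$
For each $T$, its first $T$ columns are the execution of the periodic restart with period $T$. Therefore, its rows are independent and have the given law. We execute the HP on this matrix.

Suppose that $\pi$ reads $\xi_{h,a}$ within $n$ steps, where $h=(y_1,\dots,y_{t-1})$. Let $m_s$ be the number of variables that $\pi$ reads from the stack of $h^s$ within $n$ steps. Then $m_1+\dots+m_t\le n$. We define integers $a_s\le m_s$ backwards, starting from $a_t=a$. If $a_{s+1}\le m_{s+1}$, then at least $a_{s+1}$ replications of $\pi$ have produced the word $h^{s+1}$. Thus $y_s$ occurs at least $a_{s+1}$ times among $\xi_{h^s,1},\dots,\xi_{h^s,m_s}$. We let $a_s\le m_s$ be the position of its $a_{s+1}$-th occurrence.

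We claim that row $i=a_1$ of the matrix satisfies $h_i(s)=h^s$ and $R_i(s)=a_s$ for all $s\le t$. This is clear for $s=1$. If it holds for some $s<t$, then $Y_i(s)=\xi_{h^s,a_s}=y_s$. Moreover, the rows $j\le i$ with $h_j(s)=h^s$ receive at time $s$ the values $\xi_{h^s,1},\dots,\xi_{h^s,a_s}$, of which exactly $a_{s+1}$ are equal to $y_s$. This proves the claim for $s+1$. We conclude that $Y_i(t)=\xi_{h,a}$ and $C_i(t)=a_1+\dots+a_t\le n$.
\end{proof}

\begin{lemma}\label{count}
Let $B_n$ be the set of the entries of $A_n$ whose history does not contain $f_*$. For every realization of $\mathbf Y$,
\begin{enumerate}
\item $|A_n|\le n(n+1)/2$;
\item at most $n/t$ entries of $A_n$ have a given history of length $t-1$;
\item $|B_n|\le6\,n^{2-\gamma}$ if $d\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\mathbf{1.}$ This follows from $C_i(t)\ge i+t-1$.

$\mathbf{2.}$ The rank is non-increasing along a row. Hence $(i,t)\in A_n$ implies $tR_i(t)\le C_i(t)\le n$. Different entries with the same history have different ranks, and the bound follows.

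$\mathbf{3.}$ We fix a column $t\le n$ and set
$$x_j=\tfrac12(2t)^{2^{j-d}},\qquad w_j=\lceil x_j\rceil,\qquad j=1,\dots,d.$$
Then $x_{j+1}=2x_j^2$, $1\le w_j\le t$ and $w_d=t$.

Let $(i,t)\in B_n$, and let $s_j$ be the first time at which $Y_i<v_j$, with $s_j=\infty$ if there is none. Since $h_i(t)$ does not contain $f_*$, we have $s_d\ge w_d$. We call \emph{type} of row $i$ the least $j$ such that $s_j\ge w_j$. For a row of type $j$, monotonicity gives
$$Y_i(s)=v_{1+\#\{a<j:\ s_a\le s\}}\qquad\text{for }s<w_j.$$
Thus $h_i(w_j)$ is determined by $s_1,\dots,s_{j-1}$. For $a<j$ we have $1\le s_a\le w_a-1\le x_a$, so there are at most $x_1\cdots x_{j-1}$ choices for this history. Moreover, $(i,w_j)\in A_n$ because $w_j\le t$. By point 2, each choice accounts for at most $n/w_j\le n/x_j$ rows. Summing over the types, the number of entries of $B_n$ in column $t$ is at most
$$n\sum_{j=1}^d\frac{x_1\cdots x_{j-1}}{x_j}.$$
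The ratio of two consecutive terms is $x_j^2/x_{j+1}=1/2$. Hence this quantity is at most $2n/x_1=4n(2t)^{-\gamma}$. There are no entries of $A_n$ beyond column $n$, so that
$$|B_n|\le4n\sum_{t=1}^n(2t)^{-\gamma}\le\frac{4\cdot2^{-\gamma}}{1-\gamma}\,n^{2-\gamma}.$$
The last fraction increases with $\gamma\in(0,1/2]$, and it is therefore at most $4\sqrt2<6$.
\end{proof}

The next lemma provides the time scales for the lower bound. For a finite sequence of positive integers, we define its \emph{weight} by
$$U(w_1,\dots,w_q)=\sum_{j=1}^qw_j^2\,w_{j+1}\cdots w_q.$$
The empty sequence has weight $0$ and product $1$. Appending a term $w$ changes the weight from $U$ to $w(U+w)$.

\begin{lemma}\label{blocks}
For $k\ge1$ and real $u\ge0$, let $G_k(u)$ be the largest product of a sequence with at most $k$ terms and weight at most $u$. Then
$$G_k(u)\ge\frac1{22}\,u^{1-2^{-k}}.$$
\end{lemma}

\begin{proof}
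We prove by induction that $G_k(u)\ge b_ku^{1-2^{-k}}$ for all $u\ge0$, where
$$b_1=\tfrac12,\qquad b_{k+1}=b_k\,(\beta/4)^{\beta/2}e^{-\beta},\qquad\beta=2^{-k}.$$
For $k=1$, we have $G_1(u)\ge\max(1,\lfloor\sqrt u\rfloor)\ge\sqrt u/2$. Assume the bound for $k$. If $\beta u<1$, then
$$G_{k+1}(u)\ge G_k(u)\ge b_ku^{1-\beta}\ge b_k\beta^{\beta/2}u^{1-\beta/2}\ge b_{k+1}u^{1-\beta/2}.$$
If $\beta u\ge1$, we take $w=\lfloor\sqrt{\beta u}\rfloor\ge\sqrt{\beta u}/2$ and $u'=u/w-w\ge(1-\beta)u/w$. Appending $w$ to a sequence of weight at most $u'$ gives a sequence of weight at most $u$. Therefore,
$$G_{k+1}(u)\ge w\,G_k(u')\ge b_k(1-\beta)^{1-\beta}w^\beta u^{1-\beta}\ge b_{k+1}u^{1-\beta/2},$$
where we used $(1-\beta)^{1-\beta}\ge e^{-\beta}$. Finally, $\sum_{k\ge1}(k+2)2^{-k-1}=2$ and $\sum_{k\ge1}2^{-k}=1$. Hence $b_k\ge\frac12\cdot2^{-2}e^{-1}>1/22$ for all $k$.
\end{proof}

We can now prove that the HP is optimal for each law. The reason is that the optimal value is unknown, so that a procedure can never exclude that a better value follows some history.

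\begin{thm}\label{exact}
Let $n\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item For every law, $\PP(\tilde Y_n>f_*)\le\varphi(n)$.
\item Let $\pi$ be a procedure that halts after $\sigma$ steps, where $\sigma$ is a stopping time. Suppose that, for every law, it visits the optimum with probability at least $\alpha(1-\varphi(n))$. Then, for every law,
$$\EE[\sigma]\ge\alpha\,\EE|A_n|.$$
\end{enumerate}
In particular, for $\alpha=1$, the first $n$ iterations of the HP have the least expected cost compatible with the guarantee of point 1.
\end{thm}

\begin{proof}
$\mathbf{1.}$ By Lemma \ref{dom}, $\PP(\tilde Y_n>f_*)\le\PP(\tau_\pi>n)$ for every procedure $\pi$. We then take the infimum over $\pi$.

$\mathbf{2.}$ We fix a law $P$, to which all expectations refer, and we may assume that $\EE[\sigma]<\infty$. Let $h$ be a possible word of length $t-1$. Let $M_h$ be the number of entries with history $h$ computed by $\pi$, and let $N_h$ be the number of such entries in $A_n$.

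For $0<\varepsilon<1$, we define a new law $P'$. We generate a row from $P$ and mark it, independently, with probability $\varepsilon$. If the row is marked and begins with $h$, we replace its entries from time $t$ on by a fixed value $f'<f_*$. The optimum of $P'$ is $f'$. The executions of a procedure under $P$ and $P'$ coincide until an entry with history $h$ is computed in a marked row. The marks are independent of the execution under $P$. Hence, under $P'$, the procedure $\pi$ visits the optimum with probability $\EE[1-(1-\varepsilon)^{M_h}]$.

Consider now the procedure $\pi_h$ that executes the rows one after the other, and leaves a row as soon as it departs from $h$ or reaches time $t$. In row $j$, it computes precisely the entries $(j,s)$ with $s\le t$ and $h_j(s)=h^s$. Thus it computes an entry $(i,t)$ with history $h$ at the pseudo-time
$$\sum_{s=1}^t\#\{j\le i:\ h_j(s)=h^s\}=C_i(t).$$
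Under $P$, it therefore computes exactly $N_h$ such entries in $n$ steps. Under $P'$, it visits the optimum within $n$ steps with probability $\EE[1-(1-\varepsilon)^{N_h}]$. The hypothesis on $\pi$, applied to $P'$, gives
$$\varepsilon\,\EE[M_h]\ge\EE[1-(1-\varepsilon)^{M_h}]\ge\alpha\,\EE[1-(1-\varepsilon)^{N_h}].$$
We divide by $\varepsilon$ and let $\varepsilon\to0$. Since $N_h\le n$, we obtain $\EE[M_h]\ge\alpha\,\EE[N_h]$. Summing over all possible words $h$ completes the proof.
\end{proof}

\begin{thm}\label{upper}
For every law with $d\ge2$,
\begin{enumerate}
\item $\PP\left(\tH>6\,n^{2-\gamma}\right)\le\varphi(n)$ for all $n\ge1$;
\item $\EE[\tH]\le\min\left(12\,\ell^{2-\gamma},\ \ell^2\right)$.
\end{enumerate}
\end{thm}

\begin{proof}
$\mathbf{1.}$ Let $K$ be the first iteration with $\tilde Y_K=f_*$. By Theorem \ref{exact}, $\PP(K>n)\le\varphi(n)$. All the entries computed up to the first optimal one, this one included, belong to $B_K$. Lemma \ref{count} then gives
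\begin{equation}\label{tauK}
\tH\le\min\left(6K^{2-\gamma},\ K(K+1)/2\right),
\end{equation}
and the statement follows.

$\mathbf{2.}$ We can execute one procedure for $a$ steps and then another one, on new replications, for $b$ steps. This shows that $\varphi(a+b)\le\varphi(a)\varphi(b)$. Moreover, $\sum_{n\ge0}\varphi(n)\le\EE[\tau_\pi]$ for every $\pi$, so that this sum is at most $\ell$. It follows that
\begin{equation}\label{moment}
\EE\left[\frac{K(K+1)}2\right]=\sum_{n\ge0}(n+1)\PP(K>n)\le\sum_{a,b\ge0}\varphi(a+b)\le\ell^2.
\end{equation}
By Jensen's inequality, $\EE[K^{2-\gamma}]\le(2\ell^2)^{1-\gamma/2}\le2\ell^{2-\gamma}$. Both bounds now follow from (\ref{tauK}).
\end{proof}

The last theorem shows that the exponent cannot be lowered, even if the optimal value is known and a failure probability of $1/2$ is accepted.

\begin{thm}\label{lower}
Let $d\ge2$, $L\ge2$ and the values $v_1>\dots>v_d>f_*$ be given. For every procedure $\pi$, which may depend on these data, there is a law on these values with $\ell\le L$ and
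$$\PP\left(\tau_\pi>\frac{L^{2-\gamma}}{176}\right)\ge\frac12.$$
Under this law, every replication eventually reaches $f_*$.
\end{thm}

\begin{proof}
By Lemma \ref{blocks}, there is a sequence $w_1,\dots,w_q$, with $q\le d-1$ and weight $U\le L/2$, such that
$$N:=w_1\cdots w_q\ge\tfrac1{22}(L/2)^{1-\gamma}.$$
Since $L\ge2$, an empty sequence can be replaced by the single term $1$, so we assume $q\ge1$. We put $W=w_1+\dots+w_q$ and $T=\lfloor L/2\rfloor+1$. Then $1\le W\le U<T$ and $T-W\le L/2$.

We divide $\{1,\dots,W\}$ into consecutive blocks $I_1,\dots,I_q$ of lengths $w_1,\dots,w_q$. Each replication draws a vector $S=(S_1,\dots,S_q)$ uniformly from $I=I_1\times\dots\times I_q$. The law $P_0$ is defined by
$$Y(t)=\begin{cases}v_{1+\#\{j:\ S_j\le t\}}&\text{if }t\le NT,\\ f_*&\text{if }t>NT.\end{cases}$$
For $z\in I$, the law $P_z$ is defined in the same way, except that a replication with $S=z$ takes the value $f_*$ from time $T$ on.

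We first show that $\ell\le L$ under $P_z$. The time $S_j$ can be read from the row at the end of block $I_j$. We execute the replications one after the other, and we leave each one at the end of the first block in which $S_j\ne z_j$. If there is no such block, we continue until time $T$. Each replication succeeds with probability $1/N$, and its expected cost is
$$\sum_{j=1}^q\frac{w_j}{w_1\cdots w_{j-1}}+\frac{T-W}N=\frac{U+T-W}N.$$
By Wald's identity, the expected time to the optimum is $U+T-W\le L$.

We now execute $\pi$ for $\lfloor NT/2\rfloor$ steps under all these laws, with the same vectors $S$ and the same private random numbers. No replication goes beyond time $NT$. Under $P_0$, at most $N/2$ replications reach time $T$. Let $Z\subseteq I$ be the set of their vectors. The executions under $P_z$ and $P_0$ coincide until a replication with $S=z$ reaches time $T$. Hence $\pi$ succeeds under $P_z$ only if $z\in Z$, and
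$$\sum_{z\in I}P_z(\tau_\pi\le NT/2)\le\EE|Z|\le N/2.$$
Since $|I|=N$, there is a $z$ with $P_z(\tau_\pi>NT/2)\ge1/2$. Finally,
$$\frac{NT}2\ge\frac1{22}\left(\frac L2\right)^{1-\gamma}\frac L4\ge\frac{L^{2-\gamma}}{176}.$$
\end{proof}

Theorems \ref{upper} and \ref{lower} together prove (\ref{main}).

\begin{oss}\label{squares}
The $n\times n$ square contains $A_n$. By (\ref{moment}), the procedure that computes nested squares has expected time at most $2\ell^2$. The constants in (\ref{main}) do not depend on $d$, so this bound has the optimal order exactly when $L^\gamma$ is bounded, that is, when $d\ge\log_2\log_2L-O(1)$. Doubly exponential time grids and a $\log\log$ threshold also appear, for a different problem, in the theory of batched bandits \cite{PRCS}.
\end{oss}

\begin{oss}\label{targets}
The results apply to every target $y$ that can be reached, by replacing $Y$ with $\max(Y,y)$. This does not change the HP before the target is met. Hence one execution satisfies Theorem \ref{upper} for all targets, $d$ being the number of values worse than $y$. One may also choose $k\ge1$ surrogate targets worse than the optimum, and record only which of them a replication has reached. Against the procedures that receive the same information, we then have $d=k+1$, and the optimal exponent is $2-2^{-k}$.
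\end{oss}

\section{Numerical results}\label{num}

We compare the procedures on an artificial law with $d=2$. The numbers below are evaluations of proved bounds, and no simulation is involved.

Let $a\ge2$ be an integer. With probability $1/a$, a replication is \emph{good}: it takes the value $v_2$ up to time $a-1$ and reaches $f_*$ at time $a$. Otherwise, it keeps the value $v_1$ for longer than any pseudo-time considered here. By discarding the other replications after one step, we see that $\ell\le2a-1$. Let $J$ be the number of the first good row, which is geometric with mean $a$.

In the pseudo-time order of \cite{PS}, the entry $(i,a)$ is computed after the first $a$ entries of all the previous rows. This holds for any rule used to choose the rectangles. Thus the RP can succeed by pseudo-time $T_c$ only if $J\le T_c/a$, and its failure probability is at least
\begin{equation}\label{rp}
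1-T_c/a^2.
\end{equation}
The same bound holds for every schedule that ignores the fitness values, including the best periodic restart and the schedules of \cite{LSZ}, \cite{Scaman} and \cite{AH}. Indeed, such a schedule takes at most $T_c/a$ rows to time $a$, and it chooses them independently of $\mathbf Y$. Taking $T_c=\lfloor a^2/2\rfloor$, we see that all these procedures need a time of order at least $\ell^2$. Together with Remark \ref{squares}, this shows that the best worst-case order for nested rectangles is $L^2$, for every $d\ge2$.

For the HP, we have $R_J(s)=1$ for $s\ge2$, so that $C_J(a)=J+a-1$. In each column there are at most two histories without $f_*$. Point 2 of Lemma \ref{count} then gives $|B_n|\le2n(1+\ln n)$. We choose $n=11a$. For $T_c\ge22a(1+\ln(11a))$, the failure probability of the HP is at most $\PP(J>10a)\le e^{-10}$. Table \ref{tab} compares this bound with (\ref{rp}).

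\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
$a$&$T_c$&\textbf{RP or fixed schedule}&\textbf{HP}\\
\hline
$10^3$&$2.3\cdot10^5$&$\ge0.77$&$\le4.6\cdot10^{-5}$\\
\hline
$10^4$&$2.8\cdot10^6$&$\ge0.97$&$\le4.6\cdot10^{-5}$\\
\hline
$10^5$&$3.3\cdot10^7$&$\ge0.99$&$\le4.6\cdot10^{-5}$\\
\hline
\end{tabular}
\vspace{.2cm}
\caption{Bounds on the failure probability at the same pseudo-time $T_c$.}
\label{tab}
\end{table}

\section{Conclusions}

We asked which part of the matrix of best-so-far values must be computed, without knowledge of the law or of the optimum, to match every procedure with a budget of $n$ steps. The set $A_n$ is sufficient, and no other choice with this guarantee has a smaller expected size, whatever the law. These sets are nested, so that one procedure serves all budgets.

In the worst case, the expected time to the optimum is of order $L^{2-2^{1-d}}$ for $d\ge2$. The restriction to rectangles therefore costs a factor of order $L^{2^{1-d}}$. This factor is $\sqrt L$ for two suboptimal values, and it becomes bounded at about $\log_2\log_2L$ values. The difficulty comes from the times of the improvements, which can identify the promising replications even when the values themselves are few.

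On instances where almost all histories are distinct, the HP computes almost the whole triangle $i+t\le n+1$. By Theorem \ref{exact}, this cannot be avoided without weakening the guarantee, for example by means of the surrogate targets of Remark \ref{targets}. On such instances, the schedule of \cite{LSZ} can be faster when the observed values are of no use. Alternating its steps with those of the HP gives both guarantees at twice the cost. We have not determined the best constants in (\ref{main}), and we have not tested the HP on benchmark instances.

\end{document}
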